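\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{\textbf{A few ebits can change the asymptotic cost of\\ simulating a quantum measurement}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Measurement compression with side information asks how much classical communication and common randomness are needed to give a receiver the outcomes of many independent measurements. We study the non-feedback version, in which the sender need not learn the outcomes. Our results concern rank-one measurements with pairwise non-proportional elements, and sources in which the receiver holds a classical label of the sender's pure state, drawn from an informationally complete ensemble.

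For this class we determine two single-letter rate regions at vanishing error. If the number of ebits shared for the whole block is bounded, the region of Wilde, Hayden, Buscemi, and Hsieh is optimal. If that number is sublinear but tends to infinity, however slowly, the optimal region is given by an information bottleneck, and the fidelity decays exponentially outside it. The second region is strictly larger whenever the number of outcomes exceeds the dimension, and the gap is unbounded even for a qubit. Throughout its interior, one maximally entangled state of Schmidt rank $k$ gives asymptotic fidelity at least $\gamma_k=\Gamma(k+\frac12)^2/(k\Gamma(k)^2)$. Since $\gamma_1=\pi/4$, the unassisted task has no strong converse in general.

A family of sources of growing dimension $d$ shows that none of the constants $\gamma_k$ can be increased. For this family, fidelity $0.99$ costs at most $\log d$ bits per copy if five ebits are available in total. Without entanglement it costs $\Omega(d)$ bits of communication plus common randomness per copy, even with interaction.
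\end{abstract}

\section{Introduction}

The outcome of a quantum measurement is partly information about the measured system and partly noise. Winter's measurement compression theorem \cite{Win04} makes this distinction operational. Alice wants Bob to receive the outcomes of many independent measurements, correctly correlated with a reference system. She has to communicate the information, but the noise can come from common randomness.

Wilde, Hayden, Buscemi, and Hsieh \cite{WHBH} extended the theorem to a receiver who holds side information $B$. Their protocol works at communication rate $C$ and common randomness rate $S$ if
\begin{equation}
C>I(X;R|B),\qquad C+S>H(X|B), \label{eq:whbh}
\end{equation}
where $X$ is the outcome and $R$ is the reference. They also gave a single-letter region for \emph{non-feedback} simulation, in which only Bob needs the outcome. For the measurements considered here, that region is again (\ref{eq:whbh}). One-shot protocols were developed later \cite{AJW,CPS}, and the non-feedback protocol of Anshu, Jain, and Warsi \cite{AJW} recovers the rates of Ref.~\cite{WHBH}. Leditzky, Wilde, and Datta \cite{LWD} proved a strong converse for the first bound in (\ref{eq:whbh}) in the feedback setting.

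One expects rates of this kind to be stable in two ways. They should not change when a fixed error is tolerated, and they should not change when the parties receive a sublinear amount of another resource. The resource calculus of Ref.~\cite{DHW} removes sublinear terms when the remaining resources can generate them, and sublinear assistance is known to be useless in several other settings \cite{Lami,LR}.

We show that both expectations fail for non-feedback measurement compression. For the sources and rank-one measurements of Definition~\ref{def:adm}, we find exactly how far the rates in (\ref{eq:whbh}) can be lowered. Our contributions are as follows.

\begin{itemize}
\item We give a protocol for a larger single-letter region. With one maximally entangled state of Schmidt rank $k$ for the entire block, its asymptotic fidelity is at least $\gamma_k>1-1/(4k)$. With no entanglement, the guarantee is $\pi/4$.

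\item We prove that the entanglement is needed. If $C+S<H(X|B)$, the infidelity is at least an inverse polynomial in $k$ at all large block lengths. In the interior of the gap between the two regions, the number of ebits needed for infidelity $\epsilon$ is therefore $\Theta(\log(1/\epsilon))$, independently of the block length.

\item We prove that the larger region is the limit. Outside it, the fidelity decays exponentially, even with a sublinear number of ebits.

\item We construct sources of dimension $d$ on which every rate above $\log d$ gives fidelity $\gamma_k$, while exceeding $\gamma_k$ by a constant requires total rate $\Omega(d)$. Without entanglement, even interactive protocols need total rate $\Omega(d)$ to reach fidelity $0.81$.
\end{itemize}

The protocol comes from state merging \cite{HOW}. Our sources have $H(A|B)=0$, so Alice can move her system to Bob using entanglement at rate zero, and Bob can then measure it himself. In fact, one-shot merging \cite{DBWR} needs only $O(\log(1/\epsilon))$ ebits for such states. But the sources are separable, so they cannot supply even this much.

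Obstructions to unassisted merging are known. Haagerup and Musat \cite{HM} found dephasing channels whose tensor powers stay away from mixtures of unitaries, and their linear independence criterion is our assumption of informational completeness. Streltsov \cite{Str} found fully separable mixed states that cannot be merged asymptotically without singlets. Measurement compression differs in that it is always possible without entanglement, so our lower bounds have to depend on the rate.

The number $\pi/4$ is the constant of the complex little Grothendieck theorem. Its extensions $\gamma_k$, and their tightness for uniformly distributed vectors, appear in Refs.~\cite{BOV,BBT}. Our exponential converse uses a random-walk idea of Arora, Barak, and Steurer \cite{ABS} together with the change-of-measure method of Ref.~\cite{TW}.

\section{Measurement compression with sublinear entanglement}

Logarithms are binary, the fidelity is $F(\rho,\sigma)\equiv\|\sqrt\rho\sqrt\sigma\|_1^2$, and $\psi\equiv\proj\psi$. Bold letters denote sequences of length $n$. Thus $p(\bx,\by)$ is a product distribution and $\psi_\by$ is a product state. The standard facts that we use are listed in Appendix~\ref{app}.

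\subsection{Information processing task}

The source is a finite ensemble $\{p(y),\psi_y\}_{y\in\mathcal Y}$ of pure states on $\mathbb C^d$, with $d\ge2$ and $p(y)>0$. Alice holds the state and Bob holds its label. A purification is
\[
\ket\phi^{RAB}\equiv\sum_y\sqrt{p(y)}\,\ket y^R\ket{\psi_y}^A\ket y^B .
\]
Alice's marginal is $\rho\equiv\sum_yp(y)\psi_y$, with entropy $H(A)$. The measurement is a finite POVM $\{\Lambda_x\}_{x\in\mathcal X}$ on $A$ with rank-one elements $\Lambda_x=\proj{\lambda_x}$. It defines the distribution $p(x,y)\equiv p(y)|\langle\lambda_x|\psi_y\rangle|^2$.

\begin{definition}[Admissible pair]\label{def:adm}
Such a source and measurement are \emph{admissible} if the projectors $\psi_y$ span all operators on $\mathbb C^d$ and no two of the $\Lambda_x$ are proportional.
\end{definition}

For an admissible pair, $\rho$ is invertible and every $p(x)$ is positive. The ideal output is
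\begin{equation}
\omega^{XRB}\equiv\sum_xp(x)\proj x\otimes\omega_x,\qquad
\ket{\omega_x}^{RB}\equiv\sum_y e(x,y)\sqrt{p(y|x)}\,\ket{y}\ket{y}, \label{eq:ideal}
\end{equation}
where $e(x,y)$ is the phase of $\langle\lambda_x|\psi_y\rangle$, taken to be $1$ if this overlap vanishes.

In an $(n,C,S,k)$ protocol, the parties start with $\phi^{\otimes n}$, a uniform common random variable $M$ with at most $2^{nS}$ values, and a pure state $\chi^{A_0B_0}$ of their choice on $\mathbb C^k\otimes\mathbb C^k$. Depending on $M$, Alice measures $A^nA_0$. She sends the outcome $L$, which has at most $2^{nC}$ values. Depending on $L$ and $M$, Bob applies an instrument to $B^nB_0$ with classical output $X^n$ and quantum output $B^n$.

The fidelity of the protocol is $F(\sigma,\omega^{\otimes n})$, where $\sigma$ is the final state of $X^nR^nB^n$. We write $F_n(C,S,k)$ for its supremum over protocols. For $k=1$, this is the non-feedback task of Section~6 of Ref.~\cite{WHBH}. Note that $\log k$ counts ebits per block, while $C,S\ge0$ count bits per copy.

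\subsection{Compression theorem}

Let $\mathcal R_0$ be the set of pairs $(C,S)$ such that
\begin{equation}
C\ge H(A)-I(X;Y),\qquad C+S\ge H(X|Y). \label{eq:R0}
\end{equation}
This is the closure of (\ref{eq:whbh}), because the $\omega_x$ are pure. Let $\mathcal R_1$ be the set of pairs such that
\begin{equation}
C\ge H(A)-I(U;Y),\qquad C+S\ge I(U;X|Y) \label{eq:R1}
\end{equation}
for some finite random variable $U$ forming a Markov chain $U-X-Y$. The optimization over $U$ is the classical information bottleneck problem \cite{AK,TPB}. By the support lemma, the alphabet of $U$ can be bounded, so $\mathcal R_1$ is closed. The choice $U=X$ gives $\mathcal R_0\subseteq\mathcal R_1$.

Let $\xi_k$ be the average of $k$ independent exponential random variables of mean one, and define
\[
\gamma_k\equiv\big(\E\sqrt{\xi_k}\big)^2=\frac{\Gamma(k+\frac12)^2}{k\,\Gamma(k)^2}.
\]
Then $\gamma_1=\pi/4$ and $\gamma_k>1-1/(4k)$.\footnote{The sequence $\gamma_k/(1-\frac1{4k})$ tends to one, and the ratio of consecutive terms is $1-1/(16k^3+12k^2)<1$.}

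\begin{theorem}[Compression with sublinear entanglement]\label{thm:main}
Fix an admissible pair, rates $C,S\ge0$, and positive integers $k_n$ with $\log k_n=o(n)$. Write $F_n\equiv F_n(C,S,k_n)$.
\begin{enumerate}
\item[(a)] If both inequalities in (\ref{eq:R1}) are strict for some $U$, then $F_n\ge\gamma_{k_n}-o(1)$.
\item[(b)] If $C+S<H(X|Y)$, then $F_n\le1-c_1k_n^{-c_2}$ for all large $n$. The constants $c_1,c_2>0$ depend only on the admissible pair and on $C+S$.
\item[(c)] If $(C,S)\notin\mathcal R_1$, then $F_n\le2^{-c_3n}$ for some $c_3>0$ and all large $n$.
\end{enumerate}
\end{theorem}

The achievability part of Theorem~12 of Ref.~\cite{WHBH} implies that $F_n(C,S,1)\to1$ when both inequalities in (\ref{eq:R0}) are strict. Also, part (c) enforces the first inequality in (\ref{eq:R0}), because $I(U;Y)\le I(X;Y)$. We obtain the following rate regions.

\begin{corollary}\label{cor}
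For an admissible pair, the closure of the set of achievable rates is
\begin{itemize}
\item $\mathcal R_0$, if the fidelity must tend to one and $k_n$ is bounded;
\item $\mathcal R_1$, if the fidelity must tend to one, $k_n\to\infty$, and $\log k_n=o(n)$;
\item $\mathcal R_1$, if $k_n=1$ and the fidelity must eventually exceed a fixed number in $(0,\pi/4)$.
\end{itemize}
\end{corollary}

For $k_n=1$, the first statement agrees with Theorem~14 of Ref.~\cite{WHBH}. We do not use the converse of that theorem, because it needs some restriction on the source. For instance, if $AB$ is a Bell pair and $\Lambda$ is the four-outcome BB84 measurement, its formula demands $C+S\ge1$, but Bob can sample $X$ and prepare $B$ on his own.

\subsubsection{Examples}

Suppose that $|\mathcal X|>d$. The pure states $\omega_x$ then cannot be mutually orthogonal, since their average has rank $d$. Hence $r\equiv H(A)/H(X)<1$, and $H(X|Y)\ge H(X)-H(A)>0$. Let $U$ equal $X$ with probability $r$ and be an erasure symbol otherwise. Both right-hand sides in (\ref{eq:R1}) equal $rH(X|Y)$. The communication cost at $S=0$ therefore falls from $H(X|Y)$ in $\mathcal R_0$ to at most
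\[
\frac{H(A)}{H(X)}\,H(X|Y)\le\log d
\]
in $\mathcal R_1$. So $\mathcal R_1\ne\mathcal R_0$, and the strong converse fails, for every admissible pair with more than $d$ outcomes.

For a concrete case, take the six Pauli eigenstates of a qubit with equal probabilities, and let
\[
\ket{\lambda_x}=N^{-1/2}\big(\ket0+e^{2\pi ix/N}\ket1\big),\qquad x=1,\dots,N,\quad N\ge3.
\]
With no common randomness and a bounded number of ebits, vanishing error costs $H(X|Y)\ge\log N-1$ bits per copy. With $\log\log n$ ebits for the whole block, it costs at most one bit per copy, whatever the value of $N$.

\subsection{Achievability proof}

We prove part (a). The idea is that Alice performs only the coarse measurement with outcome $U$ and merges what remains of her system. Bob then completes the measurement. A single random code does both jobs.

\textbf{Code construction.} Write $k=k_n$, and assume that $p(u)>0$ for all $u$. Since $I(U;X|Y)=I(U;X)-I(U;Y)$, we can choose $b\ge0$, with either $b<I(U;Y)$ or $b=0$, such that
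\begin{equation}
C+b>H(A),\qquad C+S+b>I(U;X). \label{eq:b}
\end{equation}
Let $c=(l,t,m)$, where the three indices take $\lfloor2^{nC}\rfloor$, $\lfloor2^{nb}\rfloor$, and $\lfloor2^{nS}\rfloor$ values. Let $N_1$ be the number of pairs $(l,t)$ and $N_2$ the number of triples.

For each $c$, draw a sequence $\bu_c$ from $p(\bu)$ and a $k\times d^n$ matrix $G_c$ of centered complex Gaussians of variance $1/k$, all independently. The operators $M_u\equiv\sum_xp(u|x)\Lambda_x$ form a POVM with $\Tr M_u\psi_y=p(u|y)$. Define a map $K_c:A^n\to B_0$ and a vector on $R^nB^nB_0$ by
\[
K_c\equiv G_c\sqrt{M_{\bu_c}/p(\bu_c)},\qquad \ket{\theta_c}\equiv K_c\ket\phi^{\otimes n}.
\]
These have the following properties:
\begin{equation}
\E\,\theta_c=\mu\equiv(\phi^{RB})^{\otimes n}\otimes\frac Ik,\qquad
\E\,\langle\theta_c|\theta_c\rangle^2\le2,\qquad
p(\by)\,\|K_c\ket{\psi_\by}\|^2=p(\by|\bu_c)\,\xi_{c,\by}. \label{eq:gauss}
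\end{equation}
Here each $\xi_{c,\by}$ is distributed as $\xi_k$, conditionally on all the sequences $\bu_{c'}$. The first property follows from $\E\,G_cZG_c^\dagger=(\Tr Z)I/k$. The second holds because, given $\bu_c$, the quantity $\langle\theta_c|\theta_c\rangle$ is a convex combination of exponential variables of mean one. The third follows from unitary invariance of the Gaussian distribution.

\textbf{Alice's measurement.} Choose $\delta>0$ with $H(A)+\delta<C+b$. Let $\Pi$ be a typical projector for $(\phi^{RB})^{\otimes n}$, of rank at most $2^{n(H(A)+\delta)}$, with $\eta_n\equiv\Tr(I-\Pi)\mu\to0$. For each $m$,
\begin{equation}
\E\,\Big\|\frac1{N_1}\sum_{l,t}\theta_{(l,t,m)}-\mu\Big\|_1
\le4\sqrt{\eta_n}+\sqrt{\frac{2k\,2^{n(H(A)+\delta)}}{N_1}}\longrightarrow0. \label{eq:cover}
\end{equation}
Indeed, conjugating by $\Pi$ changes each of the two terms by at most $2\sqrt{\eta_n}$ in expected trace norm. The projected difference has rank at most $k\Tr\Pi$, and its expected squared Hilbert--Schmidt norm is at most $2/N_1$ by independence and (\ref{eq:gauss}).

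Take $\chi$ maximally entangled, so that Alice's systems $A^nA_0$ purify $\mu$. Represent the common randomness by a uniform superposition in a control register that is discarded at the end. By (\ref{eq:cover}) and Lemma~\ref{lem:uhl}, Alice has an isometry for each $m$ that brings the global state within expected Euclidean distance $o(1)$ of
\[
\ket\Theta\equiv N_2^{-1/2}\sum_c\ket c\ket{\theta_c}.
\]
She applies it, measures her output register, and sends $l$. If the register needs basis vectors other than the $\ket{l,t}$, she sends an arbitrary message on those outcomes. From now on the register holding $c$ acts only as a control, so we may leave it in superposition.

\textbf{Bob's instrument.} Let $\hat t(l,m,\by)$ be the maximum-likelihood decoder for the code $\{\bu_{(l,t,m)}\}_t$ over the channel $p(y|u)$, and put $\hat c=(l,\hat t,m)$. Bob applies the following isometry, controlled coherently on the basis vector $\ket\by$ of $B^n$.
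\begin{enumerate}
\item He applies a unitary to $B_0$ that maps $K_{\hat c}\ket{\psi_\by}$ to $\|K_{\hat c}\ket{\psi_\by}\|\,\ket1$.
\item He appends $\sum_\bx e(\bx,\by)\sqrt{p(\bx|\bu_{\hat c},\by)}\,\ket\bx\ket\bx$, using any distribution if $p(\bu_{\hat c},\by)=0$.
\end{enumerate}
He keeps no record of $\hat t$. He then discards $B_0$ and the second copy of $\bx$.

\textbf{Error analysis.} If Bob used $c$ in place of $\hat c$, then by (\ref{eq:gauss}) and the Markov condition he would map $\ket\Theta$ to
\[
\ket{\Theta'}=N_2^{-1/2}\sum_{c,\bx,\by}e(\bx,\by)\sqrt{\xi_{c,\by}\,p(\bx|\bu_c)\,p(\by|\bx)}\;\ket c\ket{\bx,\bx}\ket{\by,\by}\ket1 .
\]
Using $\hat c$ changes this vector by a squared norm of at most
\[
\frac4{N_2}\sum_{c,\by}\xi_{c,\by}\,p(\by|\bu_c)\,\mathbf 1\{\hat t\ne t\}.
\]
The expectation is four times the error probability of a random channel code of rate $b$, and it tends to zero.

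Let $\ket\Omega$ be the unit vector obtained from $\ket{\Theta'}$ by replacing every $\xi_{c,\by}$ with one. Then
\[
\E\,\langle\Omega|\Theta'\rangle=\E\,\frac1{N_2}\sum_{c,\by}p(\by|\bu_c)\sqrt{\xi_{c,\by}}=\sqrt{\gamma_k}.
\]
By (\ref{eq:ideal}), the marginal of $\Omega$ on $X^nR^nB^n$ is $\sum_\bx\hat p(\bx)\proj\bx\otimes\omega_\bx$, where $\hat p(\bx)=N_2^{-1}\sum_cp(\bx|\bu_c)$. Soft covering and (\ref{eq:b}) give $\E\|\hat p-p\|_1\to0$. So $\ket\Omega$ is within expected distance $o(1)$ of a purification of $\omega^{\otimes n}$.

The true final state is a unit vector within expected distance $o(1)$ of $\ket{\Theta'}$. Hence the expected square root of the fidelity is at least $\sqrt{\gamma_k}-o(1)$, and some realization of the code attains this value. \qed

\subsection{A reduction for the converses}\label{sec:red}

Every converse in this paper starts from the purity of $\omega_x$. It implies that whatever is left over from a good simulation says little about the labels beyond what the outcomes say.

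Let $Y^n$ be the result of measuring $R^n$ in the standard basis. This measurement commutes with the protocol, so its effect is to run the protocol on $\ket{\psi_\by}\ket\by$ with probability $p(\by)$.

\begin{lemma}\label{lem:red}
Let $\sigma^{X^nR^nB^nV}$, with $X^n$ classical, extend a state of fidelity $F$ with $\omega^{\otimes n}$. There are states $\nu_\bx$ on $V$ such that
\[
F\Big(\sigma^{X^nY^nV},\ \sum_{\bx,\by}p(\bx,\by)\proj{\bx,\by}\otimes\nu_\bx\Big)\ge F .
\]
Any part of $V$ that is classical in $\sigma$ can be taken classical in the $\nu_\bx$.
\end{lemma}

\begin{proof}
By Uhlmann's theorem, some extension of $\omega^{\otimes n}$ has fidelity $F$ with $\sigma^{X^nR^nB^nV}$. Dephase the classical registers, which leaves $\sigma$ unchanged. Since $\omega_\bx$ is pure, the extension takes the form $\sum_\bx p(\bx)\proj\bx\otimes\omega_\bx\otimes\nu_\bx$. Now measure $R^n$ and discard $B^n$. None of these steps decreases the fidelity.
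\end{proof}

We also need a classical form of the lemma. Put $W\equiv(L,M)$, with alphabet $\mathcal W$. Let $\Upsilon_w$ be Alice's POVM element on $A^nA_0$, multiplied by the probability of $m$, and omit any $w$ with $\Upsilon_w=0$. Refine it into rank-one terms,
\[
\Upsilon_w=\sum_z\proj{f_{w,z}},
\]
and let $V$ hold $v=(w,z)$. Let $Q$ be the joint distribution of $(X^n,Y^n,V)$. Lemma~\ref{lem:red} gives a distribution $P$ with
\begin{equation}
P(\bx,\by,v)=p(\bx,\by)P(v|\bx),\qquad\sum_{\bx,\by,v}\sqrt{P(\bx,\by,v)\,Q(\bx,\by,v)}\ge\sqrt F. \label{eq:P}
\end{equation}
There are positive operators $\Xi_v$ of rank at most $k$ and a conditional distribution $q$ such that
\begin{align}
Q(\by,v)&=p(\by)\Tr\Xi_v\psi_\by, \label{eq:Q1}\\
Q(\bx|\by,v)&\le k|\mathcal W|\,q(\bx|\by). \label{eq:Q2}
\end{align}
For (\ref{eq:Q1}), take $\Xi_v$ to be the partial trace over $A_0$ of the rank-one operator $\sqrt{\chi^{A_0}}\proj{f_v}\sqrt{\chi^{A_0}}$. For (\ref{eq:Q2}), note that given $w$ and $\by$, Bob obtains $\bx$ from some POVM $\{O_{\bx|w,\by}\}$ on $B_0$. Thus $Q(\bx|\by,v)\le\Tr O_{\bx|w,\by}$, and we can take $q(\bx|\by)=(k|\mathcal W|)^{-1}\sum_w\Tr O_{\bx|w,\by}$.

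\subsection{Converse for limited Schmidt rank}

We prove part (b). Below the rate $H(X|Y)$, the variable $V$ leaves a linear amount of uncertainty about $X^n$. We use tomography to show that operators of rank $k$ cannot imitate this uncertainty on much more than $\log k$ coordinates.

Put $\Delta\equiv H(X|Y)-C-S>0$, and consider a protocol with fidelity $1-\epsilon$. By (\ref{eq:P}), $\frac12\|P-Q\|_1\le\sqrt\epsilon$. We may assume that $\sqrt\epsilon\le\Delta/(16\log|\mathcal X|)$, since otherwise the claim holds with a small enough $c_1$. For large $n$,
\begin{align*}
H(X^n|Y^nV)_P&\ge H(X^n|Y^n)_Q-I(X^n;V|Y^n)_Q-2n\sqrt\epsilon\log|\mathcal X|-2\\
&\ge nH(X|Y)-\log(k|\mathcal W|)-4n\sqrt\epsilon\log|\mathcal X|-4\\
&\ge n\Delta/2 .
\end{align*}
The first inequality is Lemma~\ref{lem:afw}. The second uses that lemma again, together with the bound $I(X^n;V|Y^n)_Q\le\log(k|\mathcal W|)$ implied by (\ref{eq:Q2}). The third uses $\log k=o(n)$.

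Let $\ell\le n$ be an integer to be chosen. By Han's inequality, some set $J$ of $\ell$ coordinates has $H(X_J|Y^nV)_P\ge\ell\Delta/2$. With $V'\equiv(V,Y_{J^c})$, it follows that
\begin{equation}
H(X_J|V')_P\ge\ell\Delta/2. \label{eq:block}
\end{equation}

Define
\[
\hat\rho_x\equiv\sqrt\rho\,\Lambda_x\sqrt\rho/p(x),\qquad E_y\equiv p(y)\,\rho^{-1/2}\psi_y\,\rho^{-1/2}.
\]
The $\hat\rho_x$ are distinct pure states, $\{E_y\}$ is a POVM, and $\Tr E_y\hat\rho_x=p(y|x)$. The $E_y$ span all operators, so there are operators $D_y$ with $Z=\sum_y(\Tr E_yZ)D_y$ for every $Z$. Choose $\kappa\ge2$ with $\|D_y\|_1\le\kappa$ for all $y$. The linear map
\[
f\longmapsto\sum_{v',y_J}f(v',y_J)\,\proj{v'}\otimes\bigotimes_{j\in J}D_{y_j}
\]
has norm at most $\kappa^\ell$ from $\ell_1$ to the trace norm. Let $\alpha$ and $\alpha'$ be the images of the marginals of $P$ and $Q$ on $(V',Y_J)$. Then $\frac12\|\alpha-\alpha'\|_1\le\kappa^\ell\sqrt\epsilon$.

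Both images are classical-quantum states on $V'A_J$. By (\ref{eq:Q1}), the block of $\alpha'$ labeled by $v'=(v,y_{J^c})$ is
\[
p(y_{J^c})\,\sqrt\rho^{\,\otimes\ell}\,\bra{\psi_{y_{J^c}}}\Xi_v\ket{\psi_{y_{J^c}}}\,\sqrt\rho^{\,\otimes\ell}.
\]
It has rank at most $k$, so $H(A_J|V')_{\alpha'}\le\log k$. By (\ref{eq:P}),
\[
\alpha=\sum_{v',x_J}P(v',x_J)\proj{v'}\otimes\hat\rho_{x_J}.
\]

To bound the entropy of $\alpha$, we use a constant $K$ such that
\begin{equation}
H(\pi)\le\Delta/4+K\,H\Big(\sum_x\pi(x)\hat\rho_x\Big) \label{eq:K}
\end{equation}
for all distributions $\pi$ on $\mathcal X$. Such a constant exists because the set where $H(\pi)\ge\Delta/4$ is compact, and the mixture is never pure on it. Writing $<j$ for the earlier coordinates of $J$, we have
\begin{align*}
H(A_J|V')_\alpha&=\sum_{j\in J}H(A_j|A_{<j}V')
\ \ge\ \sum_{j\in J}H(A_j|X_{<j}V')\\
&\ge\frac{H(X_J|V')_P-\ell\Delta/4}K\ \ge\ \vartheta\ell,
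\qquad\vartheta\equiv\frac\Delta{4K}.
\end{align*}
The first inequality is data processing, since $A_{<j}$ is prepared from $X_{<j}$. The other two are (\ref{eq:K}) and (\ref{eq:block}).

Comparing $\alpha$ and $\alpha'$ by Lemma~\ref{lem:afw} gives
\[
\vartheta\ell\le\log k+2+2\kappa^\ell\sqrt\epsilon\;\ell\log d.
\]
Take $\ell=\lceil2(\log k+2)/\vartheta\rceil$, which is at most $n$ for large $n$. Then $\epsilon\ge(\vartheta/(4\log d))^2\kappa^{-2\ell}$. This is part (b), with $c_2=4(\log\kappa)/\vartheta$. \qed

\subsection{Exponential converse for sublinear entanglement}

We prove part (c) in contrapositive form. Suppose that there are protocols with fidelity $F\ge2^{-o(n)}$ along a subsequence of block lengths. We show that $(C,S)\in\mathcal R_1$.

The difficulty is that Alice may keep part of her quantum system, while the auxiliary variable in (\ref{eq:R1}) is classical. We replace the system that she keeps by the starting point of a random walk.

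\textbf{Removing the entanglement.} Let $\bar\chi$ be $\chi$ dephased in its Schmidt basis. Since $\chi\le k\bar\chi$, replacing $\chi$ by $\bar\chi$ divides the fidelity by at most $k$. The state $\bar\chi$ is common randomness, possibly non-uniform, and we include it in $M$. We may therefore assume that the $\Upsilon_w$ act on $A^n$ alone and satisfy
\begin{equation}
\log|\mathcal W|\le n(C+S)+o(n),\qquad\sum_w\|\Upsilon_w\|_\infty\le2^{nC}. \label{eq:rates}
\end{equation}
The second bound holds because $\Upsilon_{(l,m)}\le\Pr\{M=m\}\,I$.

\textbf{Alice's residual state.} Apply Lemma~\ref{lem:red} with $V=WA'$, where $A'$ is the output of the Kraus operator $\sqrt{\Upsilon_w}$. This gives a distribution $P(w,\bx,\by)=p(\bx,\by)P(w|\bx)$ and states $\nu_{w,\bx}$ on $A'$. After discarding $X^n$, the fidelity bound reads
\begin{equation}
\sqrt F\le\sum_{w,\by}\sqrt{P(w,\by)\,\bra{a_{w,\by}}\bar\nu_{w,\by}\ket{a_{w,\by}}}, \label{eq:overlap}
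\end{equation}
where $\ket{a_{w,\by}}\equiv\sqrt{p(\by)}\sqrt{\Upsilon_w}\ket{\psi_\by}$ and $\bar\nu_{w,\by}\equiv\sum_\bx P(\bx|w,\by)\nu_{w,\bx}$.

Fix $\delta>0$. Let $\Pi$ project onto the eigenspaces of $\rho^{\otimes n}$ with eigenvalue at most $2^{-n(H(A)-\delta)}$, and define
\[
\ket{a'_{w,\by}}\equiv\sqrt{p(\by)}\sqrt{\Upsilon_w}\,\Pi\ket{\psi_\by},\qquad
h_{w,\by}\equiv\frac{\proj{a'_{w,\by}}}{P(w,\by)+\langle a'_{w,\by}|a'_{w,\by}\rangle},
\]
with $0/0=0$. Replacing $a$ by $a'$ changes the right-hand side of (\ref{eq:overlap}) by at most $(\Tr(I-\Pi)\rho^{\otimes n})^{1/2}$, which is exponentially small. The denominators of the $h_{w,\by}$ sum to at most two. The Cauchy--Schwarz inequality therefore gives
\begin{equation}
\lambda\equiv\E_P\Tr\big(h_{W,Y^n}\,\nu_{W,X^n}\big)\ge2^{-o(n)}. \label{eq:large}
\end{equation}
We also have $\Tr h_{w,\by}\le1$ and
\[
\sum_\by P(w,\by)h_{w,\by}\le\sqrt{\Upsilon_w}\,\Pi\rho^{\otimes n}\Pi\sqrt{\Upsilon_w}\le2^{-n(H(A)-\delta)}\|\Upsilon_w\|_\infty I.
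\]
Together with (\ref{eq:rates}), this yields
\begin{equation}
\sum_{w,\by,\by'}P(w)P(\by|w)P(\by'|w)\Tr\big(h_{w,\by}h_{w,\by'}\big)\le2^{-n(H(A)-\delta-C)}. \label{eq:small}
\end{equation}

\textbf{The random walk.} Fix an integer $t\ge1$. Draw $(W,Y^{(0)})$ from $P(w,\by)$. For $s=1,\dots,t$, draw the sequence $X^{(s)}$ from $P(\bx|W,Y^{(s-1)})$, and then draw $Y^{(s)}$ from $p(\by|X^{(s)})$. Call the resulting distribution $\mathbb P$. Each triple $(W,X^{(s)},Y^{(s)})$ has distribution $P$. Set
\[
g\equiv\Tr\big(h_{W,Y^{(0)}}\,h_{W,Y^{(t)}}\big)\in[0,1].
\]

Give matrix-valued functions the inner product $\langle f,f'\rangle=\E_P\Tr f^\dagger f'$. Let $\mathcal T$ be the conditional expectation from functions of $(W,Y^n)$ to functions of $(W,X^n)$. Then
\[
\bar g\equiv\E_{\mathbb P}\,g=\langle h,(\mathcal T^*\mathcal T)^th\rangle\ge\|\mathcal Th\|^{2t}\ge\lambda^{2t}\ge2^{-o(n)}.
\]
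The first inequality is Jensen's inequality for the spectral measure of $\mathcal T^*\mathcal T\ge0$, with $\|h\|\le1$. The second follows from $\langle\nu,\mathcal Th\rangle=\lambda$ and $\|\nu\|\le1$. The third is (\ref{eq:large}).

Now pass to the distribution $\tau\equiv g\,\mathbb P/\bar g$, and evaluate all entropies under $\tau$. We have
\[
D(\tau\|\mathbb P)\le\log(1/\bar g)=o(n),\qquad\E_\tau\log g=D(\tau\|\mathbb P)+\log\bar g\ge-o(n).
\]
By Lemma~\ref{lem:cm}(i) and (\ref{eq:small}), the marginal of $\tau$ on $(W,Y^{(0)},Y^{(t)})$ has relative entropy at least $n(H(A)-\delta-C)-o(n)$ with respect to $P(w)P(\by|w)P(\by'|w)$. That relative entropy is at most $I(Y^{(0)};Y^{(t)}|W)+2D(\tau\|\mathbb P)$. With $i_s\equiv I(Y^{(0)};Y^{(s)}|W)$, we conclude that
\[
i_t\ge n(H(A)-\delta-C)-o(n).
\]
For each $s\ge1$,
\begin{align*}
0\le I(Y^{(0)};X^{(s)}|WY^{(s)})&=I(Y^{(0)};X^{(s)}|W)+I(Y^{(0)};Y^{(s)}|WX^{(s)})-i_s\\
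&\le i_{s-1}-i_s+o(n).
\end{align*}
The equality is the chain rule. The last inequality applies Lemma~\ref{lem:cm}(ii) to the chains $Y^{(0)}-WY^{(s-1)}-X^{(s)}$ and $Y^{(0)}-WX^{(s)}-Y^{(s)}$, which are Markov under $\mathbb P$.

Since $t$ is fixed, it follows that $i_s\ge i_t-o(n)$ for every $s$. Since $i_0\le n\log|\mathcal Y|$, some $s$ has $i_{s-1}-i_s\le(n/t)\log|\mathcal Y|$. For this $s$, rename $(X^{(s)},Y^{(s)})$ as $(X^n,Y^n)$ and put $Z\equiv(W,Y^{(0)})$. Using (\ref{eq:rates}), we obtain
\begin{align}
I(Z;Y^n)&\ge n(H(A)-\delta-C)-o(n), \label{eq:m1}\\
I(Z;X^n|Y^n)&\le n\big(C+S+t^{-1}\log|\mathcal Y|\big)+o(n). \label{eq:m2}
\end{align}

\textbf{Single-letterization.} Under $\mathbb P$, the chain $Z-X^n-Y^n$ is Markov and $(X^n,Y^n)$ has distribution $p(\bx,\by)$. Hence $\tau(z,\bx,\by)$ has relative entropy $o(n)$ with respect to $\tau(z|\bx)p(\bx,\by)$. If $J$ is an independent uniform coordinate, the distribution of $(X_J,Y_J)$ therefore tends to $p$. Moreover, $H(X^n)$, $H(Y^n)$, and $H(Y^n|X^nZ)$ are within $o(n)$ of $nH(X)_p$, $nH(Y)_p$, and $nH(Y|X)_p$.

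With $U\equiv(Z,X_{<J},Y_{>J},J)$, we have
\begin{align*}
nH(Y_J|U)&\le H(Y^n|Z),\\
nH(X_J|U)-nH(Y_J|U)&=H(X^n|Z)-H(Y^n|Z),\\
nH(Y_J|X_JU)&\ge H(Y^n|X^nZ).
\end{align*}
The inequalities hold because conditioning reduces entropy. The equality comes from telescoping $H(X_{\le j}Y_{>j}|Z)$ over $j$. Combining these relations with (\ref{eq:m1}), (\ref{eq:m2}), and $I(Z;X^n)-I(Z;Y^n)\le I(Z;X^n|Y^n)$ gives
\begin{align*}
I(U;Y_J)&\ge H(A)-\delta-C-o(1),\\
I(U;X_J)-I(U;Y_J)&\le C+S+t^{-1}\log|\mathcal Y|+o(1),\\
I(U;Y_J|X_J)&=o(1).
\end{align*}
The support lemma reduces $U$ to at most $|\mathcal X||\mathcal Y|+2$ values without changing these quantities or the distribution of $(X_J,Y_J)$. We take convergent subsequences, first as $n\to\infty$ and then as $\delta\to0$ and $t\to\infty$. The limit is a Markov chain $U-X-Y$ satisfying (\ref{eq:R1}). \qed

\section{Optimality of the fidelity in high dimension}

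The constants $\gamma_k$ came from a particular Gaussian code. We now show that, on suitable sources, no protocol does appreciably better until its rate is exponentially larger.

\subsection{Fidelity threshold theorem}

We also consider \emph{interactive protocols of total rate $T$}. These use no entanglement and any finite number of rounds of local operations and two-way classical communication. The common randomness and the transcript together take at most $2^{nT}$ values. Let $F_n^{\leftrightarrow}(T)$ be their optimal fidelity, and define
\[
\beta\equiv\int_0^\infty\frac{2s}{1+s}\,e^{-s}\,ds=0.8073\ldots
\]

\begin{theorem}[Fidelity threshold]\label{thm:sharp}
There is an absolute constant $c_0$ with the following property. For each $d\ge2$, there is an admissible pair on $\mathbb C^d$ such that, for all fixed $k\ge1$ and $C,S,T\ge0$,
\begin{align*}
\limsup_{n\to\infty}\sqrt{F_n(C,S,k)}&\le\sqrt{\gamma_k}+c_0\sqrt{\frac{C+S+\log d}d},\\
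\limsup_{n\to\infty}\sqrt{F_n^{\leftrightarrow}(T)}&\le\sqrt\beta+c_0\sqrt{\frac{T+\log d}d}.
\end{align*}
\end{theorem}

Theorem~\ref{thm:main}(a) with constant $U$ gives asymptotic fidelity at least $\gamma_k$ whenever $C>\log d$. So, as $d$ grows, the optimal asymptotic fidelity tends to $\gamma_k$ throughout the range $C>\log d$, $C+S=o(d)$. The statement about five ebits in the abstract follows from $\gamma_{32}>0.99>\beta$.

\subsection{Construction of the source}

Let $\psi$ be a Haar-random pure state on $\mathbb C^d$. For every state $\Xi$ of rank at most $k$ and every pure state $u$,
\begin{align}
\E\sqrt{d\Tr\Xi\psi}&\le\sqrt{\gamma_k/\gamma_d}, \label{eq:H1}\\
\E\,\frac{2d\Tr u\psi}{1+d\Tr u\psi}&\le\beta+2/\sqrt d, \label{eq:H2}\\
\E\exp\big(\tfrac d2\Tr u\psi\big)&\le2. \label{eq:H3}
\end{align}
To verify these bounds, take $\xi_d$ independent of $\psi$, so that $\ket g=\sqrt{d\,\xi_d}\,\ket\psi$ is a standard complex Gaussian vector.

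The quantity $\E\sqrt{\bra g\Xi\ket g}$ is a symmetric concave function of the $k$ eigenvalues of $\Xi$, padded with zeros if needed. It is therefore at most $\sqrt{\gamma_k}$, and dividing by $\E\sqrt{\xi_d}$ gives (\ref{eq:H1}). Next, $\xi_d\,d\Tr u\psi$ is exponential of mean one, the function $2s/(1+s)$ is $2$-Lipschitz on $s\ge0$, and $\E|\xi_d-1|\le1/\sqrt d$. This gives (\ref{eq:H2}). Finally, $\E(\Tr u\psi)^j\le j!/d^j$, and summing the exponential series gives (\ref{eq:H3}).

We replace the Haar measure by a finite ensemble. As $\Xi$ ranges over all states and $u$ over all pure states, the integrands in (\ref{eq:H1})--(\ref{eq:H3}) form a compact set in the supremum norm. Take a finite $1/(2d)$-net of this set, and add the matrix entries of $\psi\otimes\psi$. By Carath\'eodory's theorem, some finite ensemble $\{p(y),\psi_y\}$ of distinct states gives all these functions their Haar expectations.

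For this ensemble, (\ref{eq:H1})--(\ref{eq:H3}) hold with $1/d$ added to each right-hand side. Also $\rho=I/d$, and every Hermitian $G$ satisfies
\begin{equation}
\sum_yp(y)\,(d\Tr G\psi_y)^2=\frac d{d+1}\big((\Tr G)^2+\Tr G^2\big). \label{eq:design}
\end{equation}
In particular, the $\psi_y$ span all operators. We take $\mathcal X=\mathcal Y$ and $\Lambda_x=d\,p(x)\psi_x$. The resulting pair is admissible, and $p(y|x)=p(y)\,d\Tr\psi_x\psi_y$.

\subsection{Converse proof}

We treat the two kinds of protocol together until the last step. For a one-way protocol, put $T=C+S$ and use $P$ and $Q$ from Section~\ref{sec:red}.

For an interactive protocol, put $k=1$ and let $W$ consist of the common randomness and the transcript. The branch $w$ acts as a product of completely positive maps. Alice's output is discarded, so her map is described by a positive operator $\Upsilon_w$, which we refine into vectors $\ket{f_v}$ as before. Let $b_w(\by)$ be the trace of Bob's map applied to $\proj\by$. Then
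\begin{equation}
Q(v|\by)=b_w(\by)\,|\langle f_v|\psi_\by\rangle|^2,\qquad\sum_vb_w(\by)\proj{f_v}=I\quad\text{for every }\by. \label{eq:int}
\end{equation}
The second identity expresses trace preservation. Lemma~\ref{lem:red} again gives (\ref{eq:P}). The bound (\ref{eq:Q2}) also holds, because $Q(\bx|\by,v)$ depends on $v$ only through $w$.

\textbf{Transferring the rate constraint to $P$.} Define the probability distribution $s(v)\equiv\langle f_v|f_v\rangle/(|\mathcal W|\Tr\Upsilon_w)$. In both cases $Q(v|\by)\le kd^n|\mathcal W|s(v)$. For one-way protocols this follows from $\Tr\Upsilon_w\le kd^n$, and for interactive protocols from $b_w(\by)\Tr\Upsilon_w\le d^n$. Hence
\[
Q(\bx,\by,v)\le N_n\,s(v)\,p(\by)q(\bx|\by),\qquad N_n\equiv k^2d^n|\mathcal W|^2 .
\]
Call $(\bx,v)$ bad if $P(v|\bx)>2^nN_ns(v)$. The bad pairs contribute at most
\[
2^{-n/2}\sum_{\bx,\by,v}P(v|\bx)\sqrt{p(\bx,\by)\,p(\by)q(\bx|\by)}\le2^{-n/2}
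\]
to $\sum\sqrt{PQ}$.

We may assume that $F\ge1/2$, since $\gamma_k$ and $\beta$ exceed $1/2$. By the Cauchy--Schwarz inequality, the remaining pairs then have $P$-probability at least $1/4$ for large $n$. Let $P'$ be $P$ conditioned on them. It satisfies
\begin{equation}
\sum\sqrt{P'Q}\ge\sqrt F-2^{-n/2},\qquad P'(\bx,v)\le2^{n+2}N_n\,p(\bx)s(v),\qquad P'(\by|\bx,v)=p(\by|\bx). \label{eq:Pp}
\end{equation}

\textbf{Finding a nearly independent label.} Let $V_j\equiv(V,Y_{-j})$, where $Y_{-j}$ omits coordinate $j$. With all expectations and entropies taken under $P'$,
\begin{align*}
\sum_j\E\,D\big(P'_{X_j|V_j}\big\|p\big)&\le\E\log\frac1{p(X^n)}-H(X^n|VY^n)\\
&=\E\,D\big(P'_{X^n|V}\big\|p\big)+I(X^n;Y^n|V)\\
&\le\log(2^{n+2}N_n)+n\log d .
\end{align*}
The first inequality uses $\sum_jH(X_j|V_j)\ge H(X^n|VY^n)$. The second uses (\ref{eq:Pp}) and $p(y|x)\le d\,p(y)$. We can therefore fix $j$ with
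\[
\E\,D\big(P'_{X_j|V_j}\big\|p\big)\le2T+2\log d+1+o(1).
\]

Write $v'$ for a value of $V_j$, and $x,y$ for values of $X_j,Y_j$. Put $G_{v'}\equiv\sum_xP'(x|v')\psi_x$, so that
\[
P'(v',y)=P'(v')\,p(y)\,d\Tr G_{v'}\psi_y.
\]
Apply Lemma~\ref{lem:cm}(i) to the integrand in (\ref{eq:H3}), with $u$ a top eigenvector of $G_{v'}$. Since $2+1/d<e$, we get $\frac d2\|G_{v'}\|_\infty\le D(P'_{X_j|v'}\|p)+1$. Thus
\[
\E\,\|G_{V_j}\|_\infty\le\eta\equiv\frac{4(T+\log d+1)}d+o(1).
\]
By $(\sqrt a-1)^2\le(a-1)^2$ and (\ref{eq:design}), every state $G$ obeys
\[
\sum_yp(y)\big(\sqrt{d\Tr G\psi_y}-1\big)^2\le\Tr G^2\le\|G\|_\infty.
\]
So the vectors $\sqrt{P'(v',y)}$ and $\sqrt{P'(v')p(y)}$ are within Euclidean distance $\sqrt\eta$. Taking marginals in (\ref{eq:Pp}) now gives
\begin{equation}
\sqrt F\le\Sigma+\sqrt\eta+2^{-n/2},\qquad\Sigma\equiv\sum_{v',y}\sqrt{P'(v')\,p(y)\,Q(v',y)}. \label{eq:Sigma}
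\end{equation}

\textbf{One-way protocols.} By (\ref{eq:Q1}) and $\rho=I/d$, we can write $Q(v',y)=Q(v')p(y)\,d\Tr\hat\Xi_{v'}\psi_y$. Here $\hat\Xi_{v'}$ is the normalization of $\bra{\psi_{y_{-j}}}\Xi_v\ket{\psi_{y_{-j}}}$, a state of rank at most $k$. The finite version of (\ref{eq:H1}) gives
\[
\Sigma\le\Big(\sqrt{\gamma_k/\gamma_d}+\frac1d\Big)\sum_{v'}\sqrt{P'(v')Q(v')}\le\sqrt{\gamma_k}+O(1/d).
\]
With (\ref{eq:Sigma}), this proves the first bound.

\textbf{Interactive protocols.} For $v'=(v,y_{-j})$, let $\ket{f_{v'}}\equiv\langle\psi_{y_{-j}}|f_v\rangle\in\mathbb C^d$. Let $u_{v'}$ be the corresponding pure state, chosen arbitrarily if the vector vanishes. With $\by=(y,y_{-j})$, define
\[
r(v',y)\equiv\frac{p(y_{-j})\,b_w(\by)\,\langle f_{v'}|f_{v'}\rangle}d,\qquad a(v',y)\equiv d\Tr u_{v'}\psi_y .
\]
By (\ref{eq:int}), $Q(v',y)=p(y)\,ra$, and $\sum_{v'}r=\sum_{v'}ra=1$ for every $y$. The Cauchy--Schwarz inequality and the finite version of (\ref{eq:H2}) give
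\[
\Sigma^2\le\Big(\sum_{v',y}p(y)\,r\,\frac{1+a}2\Big)\Big(\sum_{v',y}P'(v')p(y)\,\frac{2a}{1+a}\Big)\le\beta+\frac2{\sqrt d}+\frac1d .
\]
With (\ref{eq:Sigma}), this proves the second bound. \qed

\section{Conclusion}

For admissible pairs, the rates of Ref.~\cite{WHBH} are optimal when the error must vanish and the entanglement is bounded. They improve to exactly the region $\mathcal R_1$ if the parties have a sublinear number of ebits that tends to infinity, or if a fixed positive fidelity below $\pi/4$ is acceptable. The optimal rates for this task therefore depend on whether entanglement at rate zero is allowed.

Several questions remain. For a fixed source and rates between the two regions, we have bounded the limiting fidelity but not determined it. In particular, we do not know whether one can always take $c_2=1$ in Theorem~\ref{thm:main}(b). For unassisted interactive protocols on our high-dimensional sources, the threshold lies between $\pi/4=0.785\ldots$ and $\beta=0.807\ldots$, and its value is open. We also do not know whether sublinear entanglement can change the rates for a source with $H(A|B)>0$ and a full-rank state $\rho^{AB}$.

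\appendix

\section{Useful lemmas}\label{app}

\begin{lemma}[Uhlmann's theorem and its consequences \cite{Wat}]\label{lem:uhl}
For states $\rho,\sigma$ and any extension of $\sigma$, some extension of $\rho$ has fidelity $F(\rho,\sigma)$ with it. Also $\frac12\|\rho-\sigma\|_1\le\sqrt{1-F(\rho,\sigma)}$. For positive operators $\rho,\sigma$, not necessarily normalized, any purification of $\rho$ can be brought within Euclidean distance $\|\rho-\sigma\|_1^{1/2}$ of any purification of $\sigma$ by an isometry on the purifying system, whose target space may need to be enlarged.
\end{lemma}

\begin{lemma}[Continuity of conditional entropy \cite{Win16}]\label{lem:afw}
If two states on $AB$ satisfy $\frac12\|\rho-\sigma\|_1\le\eta$, then $|H(A|B)_\rho-H(A|B)_\sigma|\le2\eta\log\dim A+2$.
\end{lemma}

\begin{lemma}[Change of measure]\label{lem:cm}
Let $\tau$ and $P$ be distributions on a finite set.
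\begin{enumerate}
\item[(i)] For every $g\ge0$ with $\E_Pg>0$, we have $\E_\tau\log g\le D(\tau\|P)+\log\E_Pg$.
\item[(ii)] If $Z_1-Z_2-Z_3$ is a Markov chain under $P$, then $I(Z_1;Z_3|Z_2)_\tau\le D(\tau\|P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates $D(\tau\|gP/\E_Pg)\ge0$. For part (ii), the relative entropy of the marginals on $Z_1Z_2Z_3$ equals
\[
I(Z_1;Z_3|Z_2)_\tau+D(\tau_{Z_1Z_2}\|P_{Z_1Z_2})+\E_\tau D(\tau_{Z_3|Z_2}\|P_{Z_3|Z_2}).\qedhere
\]
\end{proof}

We also use the following classical facts \cite{CT,CK,Cuff}.
\begin{itemize}
\item \emph{Random coding and soft covering.} Draw $2^{nr+o(n)}$ codewords independently from $p(\bu)$. If $r<I(U;Y)$, the expected maximum-likelihood error over $p(y|u)$ tends to zero. If $r>I(U;X)$, the output of $p(x|u)$ on a uniformly chosen codeword approaches $p(\bx)$ in expected $\ell_1$ distance.
\item \emph{Han's inequality.} The average of $H(X_J|Z)$ over all sets $J$ of $\ell$ coordinates is at least $(\ell/n)H(X^n|Z)$.
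\item \emph{Support lemma.} A variable $U$ jointly distributed with $(X,Y)$ can be replaced by one with at most $|\mathcal X||\mathcal Y|+2$ values, preserving the distribution of $(X,Y)$ and the entropies $H(X|U)$, $H(Y|U)$, and $H(XY|U)$.
\end{itemize}

\end{document}
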